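# Number of Multipliers versus Size of a Saddle Point in Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-th power formulation of Li and Sun can give a nonconvex problem a global saddle point, but the terms of its Lagrangian are exponentially large in $p$. We study formulations in which each constraint may be repeated. Each copy is composed with a continuous nondecreasing function, the objective is composed with a convex increasing function, and none of these functions depends on the right-hand side. When trade-offs are bounded, one fixed family of $O(\log^2 p)$ functions yields a saddle point of bounded size whenever the $p$-th power formulation has a saddle point. We prove a matching lower bound. Near a generic tie between two nondegenerate local solutions, with at least two constraints and all multipliers positive, the least measure of right-hand sides left without a saddle point is $e^{-\Theta(\sqrt M)}/\log R$. Here $M$ is the number of multipliers and $R$ is the admitted size, both sufficiently large.

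**Key words:** Nonconvex constrained optimization, Saddle point, $p$-th power formulation, Redundant constraints, Lower bound, Hilbert transform

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact and let $f,g_1,\dots,g_m$ be continuous on $X$. We are concerned with the problem

$$\min\ f(x)\quad\text{s. t.}\quad g_j(x)\le b_j,\ \ j=1,\dots,m,\quad x\in X. \tag{1}$$

After adding constants, we may suppose that $f$, the $g_j$ and the $b_j$ take values in an interval $I=[1,\beta]$, $\beta>1$. Let $Y$ be the set of right-hand sides $y\in I^m$ for which (1) is feasible. The optimal value $w(y)$, $y\in Y$, is the perturbation function.

Li (1995) and Xu (1997) obtained local saddle points by raising the functions in (1) to a large power $p$. Li and Sun (2001) showed that the Lagrangian

$$L_p(x,\mu)=[f(x)]^p+\sum_{j=1}^m\mu_j\{[g_j(x)]^p-b_j^p\} \tag{2}$$

has a global saddle point for large $p$. They require a second-order condition, uniqueness of the global solution, and a condition on the constraints with zero multipliers. The exponent may have to tend to infinity as $b$ approaches a value at which two local solutions tie, and the terms of (2) then grow exponentially.

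Bounds on $p$ are given by Goh and Yang (1998) for convexifying an efficient frontier, and by Neussel and Stein (2026b) for approximating points with bounded trade-offs. Neussel and Stein (2026a) consider general transformations. They show, under differentiability, that those preserving efficiency and supportedness are componentwise, strictly increasing and convex. These works use one transformed function for each original function.

This paper determines how much can be gained by using several. A *repeated formulation* $\Phi$ of (1) is a problem

$$\min\ \varphi_0(f(x))\quad\text{s. t.}\quad \varphi_l(g_{j(l)}(x))\le\varphi_l(b_{j(l)}),\ \ l=1,\dots,M,\quad x\in X, \tag{3}$$

where $\varphi_0,\dots,\varphi_M$ are continuous nondecreasing functions on $I$ that do not depend on $b$. Every constraint of (1) must have a copy with $\varphi_l$ strictly increasing, so that (3) is equivalent to (1). The function $\varphi_0$ must be convex with slope at least $1$. The slope condition fixes the unit of measurement: an error in $\varphi_0(f)$ causes no larger error in $f$.

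The Lagrangian of (3) is

$$L_\Phi(x,\mu)=\varphi_0(f(x))+\sum_{l=1}^M\mu_l\{\varphi_l(g_{j(l)}(x))-\varphi_l(b_{j(l)})\}.$$

As with (2), its minimizers in $x$ do not depend on $b$, so one minimization gives a dual bound for every right-hand side. Write $[\varphi]=\varphi(\beta)-\varphi(1)$. The *size* of a saddle point $(x^*,\mu)\in X\times\mathbb R^M_+$ is the total range of the terms of the Lagrangian,

$$[\varphi_0]+\sum_{l=1}^M\mu_l[\varphi_l].$$

A saddle point of (2) has size at least $\beta^p-1$. Let $S(\Phi,R)$ be the compact set of $b\in Y$ for which $L_\Phi$ has a saddle point of size at most $R$. For a closed cube $B\subset Y$, put

$$\mathcal E(M,R)=\inf_\Phi\,|B\setminus S(\Phi,R)|.$$

Here $|\cdot|$ is Lebesgue measure, and $\Phi$ ranges over repeated formulations with at most $M$ constraints. We show that if $B$ is a small cube around a tie satisfying Assumption 3.1 below, then

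$$\frac{e^{-C\sqrt M}}{\log R}\le\mathcal E(M,R)\le\frac{e^{-c\sqrt M}}{\log R} \tag{4}$$

for all sufficiently large $M$ and $R$. Thus, with a fixed number of multipliers, reducing the exceptional measure to $\epsilon$ requires size exponential in $1/\epsilon$. With a fixed, sufficiently large size, $\Theta(\log^2(1/\epsilon))$ multipliers are necessary and sufficient. The upper bound uses functions that depend on the problem only through a few constants. The lower bound holds even for functions designed for the problem at hand.

The gap between the rates $1/\log R$ and $e^{-\sqrt M}$ resembles that between polynomial and rational approximation of $|t|$ (Newman, 1964). Our lower bound tests a one-sided kernel against the Hilbert transform, an idea familiar from triangular truncation of matrices (Kwapień and Pełczyński, 1970). A squared logarithm also occurs in a lower bound for the approximate rank of triangular matrices (Alon et al., 2013). None of these results is used here. From harmonic analysis we need only the weak-type inequality for the maximal function of a measure and the uniform boundedness of truncated Hilbert transforms on $L^\nu(\mathbb R)$, $1<\nu<\infty$ (see Stein, 1970).

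Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$.

## 2. Existence of a Saddle Point of Moderate Size

Let $x^*$ be a global solution of (1). For $x\in X$, write $u_j=g_j(x)-b_j$. The next assumption has two parameters, $\Gamma\ge1$ and $p\ge2$.

**ASSUMPTION 2.1** There are $J\subseteq\{1,\dots,m\}$ and $\lambda_j\in[1/\Gamma,\Gamma]$, $j\in J$, such that:

(a) for all $x\in X$,
$$f(x)-f(x^*)\ge\sum_{j\in J}\{(u_j)_-/\Gamma-\Gamma(u_j)_+\};$$

(b) for all $x\in X$ with $|u_j|\le1/p$, $j\in J$,
$$f(x)-f(x^*)\ge-\sum_{j\in J}(\lambda_ju_j+pu_j^2).$$

Part (a) bounds trade-offs in the manner of Geoffrion (1968). Part (b) is a quadratic stability condition of the kind used by Rockafellar (1974).

**THEOREM 2.1** *Let $p\ge q\ge2$. There is a family $\Psi$ of at most $C(1+\log(p/q))^2$ nondecreasing $C^\infty$ functions on $I$, containing $t^q$ and depending only on $m,\beta,\Gamma,p,q$, with the following property. Form (3) by taking $\varphi_0(t)=t$ and applying every member of $\Psi$ to every constraint. Whenever Assumption 2.1 holds, this formulation has a saddle point $(x^*,\mu)$ of size at most $C\beta^q$. The constant $C$ depends only on $m,\beta,\Gamma$.*

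*Proof.* Put $\delta=1/(96m\Gamma^3p)$. Let $K$ be the least integer with $2^{K+1}\delta\ge16\Gamma^2\beta/q$, and set

$$h_i=2^{i-1}\delta\quad(i=0,\dots,K),\qquad N=\lceil1920\,\Gamma^2(K+2)\rceil.$$

Then $1\le K\le C(1+\log(p/q))$ and $\sum_ih_i\le C$.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,5]$ that vanishes outside $[0,6]$, is nondecreasing on $(-\infty,4]$, and satisfies $\chi(v)=v$ on $[1,4]$. For $k\in\mathbb Z$, define

$$\psi_{i,k}(t)=\int_0^t\sum_{z\in\mathbb Z}\chi(\tau/h_i-k-zN)\,d\tau.$$

We call the summands *bumps*. Each has integral at most $30h_i$. Let $\Psi$ consist of $t^q$ and all the $\psi_{i,k}$. Since $k$ matters only modulo $N$, this family has at most $(K+1)N+1$ members.

Given $s\in I$ and $\lambda\in[1/\Gamma,\Gamma]$, put

$$\gamma=\frac1{4\Gamma},\qquad k_i=\lceil s/h_i\rceil,\qquad k^*=\lfloor s/\delta\rfloor-2,\qquad v_0=s/\delta-k^*\in[2,3),$$

and consider the nonnegative combination

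$$F(t)=\frac{\gamma\,t^q}{qs^{q-1}}+\frac{\lambda-\gamma}{v_0}\,\psi_{1,k^*}(t)+2\Gamma\sum_{i=0}^K\psi_{i,k_i}(t). \tag{5}$$

Note that $h_1=\delta$ and $1/(4\Gamma)\le(\lambda-\gamma)/v_0\le\Gamma/2$. We claim that, for $s+u\in I$,

$$F(s+u)-F(s)\ge\lambda u+\frac{\min\{u^2/\delta,|u|\}}{16\Gamma}, \tag{6}$$

$$F(s+u)-F(s)\ge\Gamma u_+-\frac{u_-}{\Gamma}+\frac{|u|}{2\Gamma}-3\Gamma\delta. \tag{7}$$

*Case (a): $u\ge0$.* For $u\le\delta$, the first two terms of (5) give $F'(s+u)\ge\lambda+u/(4\Gamma\delta)$. For $2h_i\le u\le4h_i$, we have $\psi_{i,k_i}'(s+u)\ge1$, and these intervals cover $[\delta,2^{K+1}\delta]$. For larger $u$, Bernoulli's inequality shows that the first term of (5) has derivative at least $\gamma(q-1)u/\beta\ge2\Gamma$. Hence $F'(s+u)\ge2\Gamma$ for all $u\ge\delta$. Integration gives (6) and (7).

*Case (b): $u=-r<0$.* We bound the contributions to $F(s)-F(s-r)$. The first term of (5) contributes at most $\gamma r$. Bumps with $z>0$ contribute nothing, and neither do the bumps with $z=0$ in the last sum.

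A bump with $z<0$ at scale $h$ ends to the left of $s+7h-|z|Nh\le s-|z|Nh/2$. So each of the $K+2$ functions $\psi$ in (5) has at most $2r/(Nh)$ such bumps meeting $[s-r,s]$. Together they contribute at most

$$2\Gamma(K+2)\,\frac{60r}{N}\le\frac r{16\Gamma},$$

and they contribute nothing if $r\le\delta$.

There remains the bump $z=0$ of $\psi_{1,k^*}$. Its contribution to $F'(s-\tau)$ is at most $\lambda-\gamma-\min\{\tau/\delta,1\}/(4\Gamma)$, and is zero for $\tau\ge3\delta$. Its contribution to $F(s)-F(s-r)$ is therefore at most

$$\min\Big\{(\lambda-\gamma)r-\frac{\min\{r^2/\delta,r\}}{8\Gamma},\ 3\Gamma\delta\Big\}.$$

Adding these bounds proves (6) and (7).

For $j\in J$, let $F_j$ be (5) with $s=b_j$ and $\lambda=\lambda_j$. Use its coefficients as the multipliers of the copies of constraint $j$, and set all other multipliers to zero. Then

$$L_\Phi(x,\mu)=f(x)+\sum_{j\in J}\{F_j(b_j+u_j)-F_j(b_j)\}.$$

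If $|u_j|\le1/(16\Gamma p)$ for all $j\in J$, then (6) gives $F_j(b_j+u_j)-F_j(b_j)\ge\lambda_ju_j+pu_j^2$. Assumption 2.1(b) then yields $L_\Phi(x,\mu)\ge f(x^*)$. Otherwise, (7) and Assumption 2.1(a) yield

$$L_\Phi(x,\mu)-f(x^*)\ge\frac1{32\Gamma^2p}-3m\Gamma\delta=0.$$

Feasibility of $x^*$ gives $L_\Phi(x^*,\mu')\le f(x^*)$ for every $\mu'\ge0$. Hence $(x^*,\mu)$ is a saddle point.

Finally, at most $2+\beta/(Nh_i)$ bumps of $\psi_{i,k}$ meet $I$, so $[\psi_{i,k}]\le60h_i+30\beta/N$. It follows that $[F_j]\le\beta^q+C$. The size is $\beta-1+\sum_{j\in J}[F_j]\le C\beta^q$. ∎

The parameter $p$ of Assumption 2.1 is controlled by the exponent in (2).

**PROPOSITION 2.1** *Let $(x^*,\mu^*)$ be a saddle point of $L_p$, $p\ge2$. Put $J=\{j\mid\mu_j^*>0\}$ and $\lambda_j=\mu_j^*(b_j/f(x^*))^{p-1}$. If $\lambda_j\le\Gamma$ for $j\in J$, then Assumption 2.1(b) holds with $Cp$ in place of $p$, where $C$ depends only on $m,\beta,\Gamma$.*

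*Proof.* Write $f^*=f(x^*)$ and $u=(u_j)_{j\in J}$. The saddle point inequality reads $(f(x)/f^*)^p\ge1-z$, where

$$z=\sum_{j\in J}\frac{\lambda_jb_j}{f^*}\{(1+u_j/b_j)^p-1\}.$$

For $\|u\|_\infty\le1/p$, Taylor's formula gives $z=(p/f^*)\sum_j\lambda_ju_j+O(p^2\|u\|^2)$ and $|z|\le Cp\|u\|$. Thus $|z|\le1/2$ when $\|u\|_\infty\le c/p$. In that case

$$\frac{f(x)}{f^*}\ge1+\frac{\log(1-z)}p\ge1-\frac{z+z^2}p,$$

which proves the assertion. ∎

**REMARK 2.1** Take $q=2$. Every saddle point of $L_p$ that satisfies Assumption 2.1(a), with $\lambda_j\in[1/\Gamma,\Gamma]$, is then matched by one of size $O(1)$ in a fixed formulation with $O(\log^2p)$ constraints. The implied constants depend only on $m,\beta,\Gamma$. Section 4 shows that the order $\log^2p$ cannot be reduced.

**COROLLARY 2.1** *Suppose that on an open convex set $U$ with $B\subset U\subset Y$, the function $\Lambda\|y\|^2-w(y)$ is convex for some $\Lambda\ge0$. Suppose also that the difference quotients of $w$ in the coordinate directions lie in $[-\Gamma_0,-1/\Gamma_0]$ there. Then there are $c,C>0$, depending on the problem and $B$, such that*

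$$\mathcal E(M,R)\le e^{-c\sqrt M}/\log R\qquad(M,R\ge C).$$

*Proof.* Choose $r\in(0,1]$ with $B'=B+[-r,r]^m\subset U$, and take $J=\{1,\dots,m\}$.

We first check that Assumption 2.1(a) holds with one $\Gamma\ge\Gamma_0$ for all $b\in B$. If some $u_j>r$, it holds as soon as $\Gamma\ge(m+1)\beta/r$. Otherwise put $y_j=\max\{g_j(x),b_j-r\}$. Then

$$f(x)\ge w(y)\ge w(b)+\sum_j\Big\{\frac{\min\{(u_j)_-,r\}}{\Gamma_0}-\Gamma_0(u_j)_+\Big\},$$

and $\Gamma\ge\Gamma_0\beta/r$ suffices.

Let $v(y)=\Lambda\|y\|^2-w(y)$. Its Laplacian $\pi$ is a finite nonnegative measure on $B'$. By the maximal inequality, for $b\in B$ outside a set of measure $C/\tau$, the function $v$ is differentiable at $b$ and

$$\pi(\{y:\|y-b\|<z\})\le\tau z^m\qquad(0<z\le r).$$

For such $b$, the function $\tilde v(y)=v(y)-v(b)-\nabla v(b)^T(y-b)$ is convex and nonnegative. By Green's formula, its mean over the ball of radius $z\le r$ about $b$ is at most $C\tau z^2$. The value $\tilde v(y)$ is at most the mean over the ball of radius $\|y-b\|$ about $y$. Hence $\tilde v(y)\le C\tau\|y-b\|^2$ for $\|y-b\|\le r/2$.

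Take $\tau=cp$ and use $f(x)\ge w(g(x))$. For $p\ge C$, Assumption 2.1(b) then holds with $\lambda=-\nabla w(b)$ outside a set of measure $C/p$.

Now apply Theorem 2.1 with $q=c\log R$ and $p=qe^{c\sqrt M}$, where $c$ is small and $M,R$ are large. This gives $\mathcal E(M,R)\le C/p$, and the constant factor is absorbed by decreasing $c$ in the exponent. ∎

## 3. A Matching Lower Bound

**ASSUMPTION 3.1** Near an interior point $\bar b$ of $B$, we have $w=\min\{w^+,w^-\}$, where $w^\pm$ are $C^2$ and $w^+(\bar b)=w^-(\bar b)$. The vectors $\lambda^\pm=-\nabla w^\pm(\bar b)$ have positive components, differ in at least two components, and are not proportional.

This form of $w$ arises when exactly two nondegenerate local solutions tie for the global optimum, with $\lambda^\pm$ as their multipliers (see Fiacco, 1983). For $m\ge2$, the last two requirements hold on an open dense set of pairs of positive vectors.

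**THEOREM 3.1** *Under Assumption 3.1 there is a constant $C$, depending on the problem and $B$, such that every repeated formulation $\Phi$ with at most $M$ constraints satisfies*

$$|B\setminus S(\Phi,R)|\ge e^{-C\sqrt M}/\log R\qquad(R\ge3).$$

On a small cube around $\bar b$, Assumption 3.1 implies the hypotheses of Corollary 2.1. Theorem 3.1 therefore completes the proof of (4).

Near a tie, the weighted sum of the copies of one constraint must look like a convex corner at many scales. The following two lemmas limit how often this can happen. Write

$$DF(s,r)=F(s+r)+F(s-r)-2F(s).$$

**LEMMA 3.1** *Let $a\ge1$, $0<\epsilon<\rho$ and $K=\log(\rho/\epsilon)\ge1$. Let $\varphi_1,\dots,\varphi_M$ be bounded continuous nondecreasing functions on $\mathbb R$, put $d_l=\sup\varphi_l-\inf\varphi_l$, and let $\sigma_l>0$. Suppose that for each $s$ in a measurable set $E$ there is $\mu\ge0$ such that $F=\sum_l\mu_l\varphi_l$ satisfies*

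$$\sum_l\mu_l\sigma_l\le a,\qquad F(s)-F(s-r)\le ar\ \ (r>0),\qquad DF(s,r)\ge r\ \ (\epsilon\le r\le\rho).$$

*Then $|E|\le CK^{-2}\sum_ld_l/\sigma_l$, where $C$ depends only on $a$.*

*Proof.* We use F. Riesz's rising sun construction. For $h>0$, define

$$\varphi_l^h(y)=\inf_{v\ge0}\{\varphi_l(y-v)+hv\},\qquad\Omega_l^h=\{y\mid\varphi_l^h(y)<\varphi_l(y)\}.$$

The function $\varphi_l^h$ is nondecreasing and $h$-Lipschitz, and $\inf\varphi_l\le\varphi_l^h\le\varphi_l$. At $y\in\Omega_l^h$ the infimum is attained at some $v>0$, and $\varphi_l^h$ has slope $h$ on $[y-v,y]$. Hence $\zeta_l^h=(\varphi_l^h)'/h$ satisfies

$$\mathbf 1_{\Omega_l^h}\le\zeta_l^h\le1\ \text{ a.e.},\qquad\int\zeta_l^h\le d_l/h. \tag{8}$$

Introduce the operators

$$H_{\epsilon,\rho}\zeta(s)=\int_\epsilon^\rho\{\zeta(s+r)-\zeta(s-r)\}\frac{dr}r,\qquad T=\int_0^1H_{\theta\epsilon,\theta\rho}\,d\theta.$$

The first is a truncated Hilbert transform, so both are bounded on $L^{3/2}$ and $L^3$ by absolute constants. For Lipschitz $G$,

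$$TG'(s)=\int_\epsilon^\rho DG(s,r)\,\frac{dr}{r^2}.$$

Put $W_l^h=|T\zeta_l^h|+|H_{\epsilon,\rho}\mathbf 1_{\Omega_l^h}|$. By (8),

$$\int(W_l^h)^\nu\le Cd_l/h,\qquad\nu\in\{3/2,3\}. \tag{9}$$

Fix $s\in E$ and its vector $\mu$. Until (12), sums run over the indices with $\mu_l>0$. Let $A=48a^2$, choose $h_l\in2^{\mathbb Z}$ with $A\le\mu_lh_l<2A$, and set

$$G_l=\mu_l\varphi_l^{h_l},\qquad G=\sum_lG_l,\qquad\omega=\sum_l\mathbf 1_{\Omega_l^{h_l}}.$$

Since $\mu_l\{\varphi_l(s)-\varphi_l(s-v)\}\le av$ for all $v\ge0$, we have $G_l(s)=\mu_l\varphi_l(s)$. Consequently

$$G_l(s)-G_l(s-r)=\sup_{v\ge0}\big[\mu_l\{\varphi_l(s)-\varphi_l(s-r-v)\}-\mu_lh_lv\big].$$

For $v>r$, the bracket is at most $2av-Av<0$. The supremum is therefore at most $\mu_l\{\varphi_l(s)-\varphi_l(s-2r)\}$, and summation gives

$$G(s)-G(s-r)\le2ar. \tag{10}$$

By (8), $G'\ge A\omega$ almost everywhere. So (10) gives $\int_0^r\omega(s-z)\,dz\le2ar/A$, and integration by parts yields

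$$\int_\epsilon^\rho\omega(s-r)\frac{dr}r\le\frac{2a}A(1+K)\le\frac{4aK}A. \tag{11}$$

For $\epsilon\le r\le\rho$, we have

$$\frac{DG(s,r)}r\ge1-3a\{\omega(s+r)+\omega(s-r)\}.$$

Indeed, if both values of $\omega$ vanish, then $G=F$ at $s$ and $s\pm r$. Otherwise the right side is at most $1-3a\le-2a$, while the left side is at least $-2a$ by (10).

Integrate against $dr/r$ and use (11):

$$TG'(s)+3aH_{\epsilon,\rho}\omega(s)\ge K-\frac{24a^2K}A=\frac K2.$$

The left side is at most $2A\sum_lW_l^{h_l}(s)$. Define the thresholds $\delta_l^h=K\sigma_l/(8ah)$. Since $1/h_l\le\mu_l/A$, we obtain

$$\sum_lW_l^{h_l}(s)\ge\frac K{4A},\qquad\sum_l\delta_l^{h_l}\le\frac K{8A}. \tag{12}$$

It follows that the function

$$V=\sum_{l=1}^M\ \sum_{h\in2^{\mathbb Z}}W_l^h\,\mathbf 1_{\{W_l^h>\delta_l^h\}},$$

which does not depend on $\mu$, is at least $K/(8A)$ throughout $E$.

By (9), the integral of the term with indices $l,h$ is at most

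$$C(\delta_l^h)^{1-\nu}\frac{d_l}h\le\frac{Cd_l}{K\sigma_l}(\delta_l^h)^{2-\nu}.$$

Use $\nu=3/2$ when $\delta_l^h\le1$ and $\nu=3$ otherwise. Both resulting series in $h$ are geometric, with bounded sums. Hence $\int V\le CK^{-1}\sum_ld_l/\sigma_l$, and Markov's inequality completes the proof. ∎

The next lemma applies this estimate on short intervals. The numbers $\sigma_l$ are chosen there so that large multipliers enter only through their logarithm.

**LEMMA 3.2** *Let $a,P\ge1$ and $\epsilon>0$. Let $\varphi_1,\dots,\varphi_M$ be continuous nondecreasing functions on $\mathbb R$ with $\sup\varphi_l-\inf\varphi_l\le1$. Let $E\subset I$ be measurable with $|E|\ge1/a$. Suppose that for each $s\in E$ there is $\mu\ge0$ such that $F=\sum_l\mu_l\varphi_l$ satisfies*

(i) $\sum_l\mu_l\le e^P$;

(ii) $F(s)-F(s-r)\le are^{Pr}$ *for* $r>0$;

(iii) $DF(s,r)\ge r$ *for* $\epsilon\le r\le1/P$.

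*Then $\epsilon\ge e^{-C\sqrt M}/P$, where $C$ depends only on $a$ and $\beta$.*

*Proof.* Put $\eta=c_0/M$ and $\rho=\eta/(2P)$, where $c_0\le1/2$ will be fixed below. Let $t_k=1+k\rho$, $k\in\mathbb Z$. Cover $I$ by at most $\beta/\rho$ consecutive intervals $I_k=[t_k,t_{k+1})$, starting at $k=0$. Define

$$d_{lk}=\varphi_l(t_{k+2})-\varphi_l(t_{k-1}),$$

$$\sigma_{lk}=e^{-P}+\frac\eta\rho\sum_{i\ge0}(1-\eta)^i\{\varphi_l(t_{k-1-i})-\varphi_l(t_{k-2-i})\},\qquad\xi_{lk}=\frac{d_{lk}}{\rho\,\sigma_{lk}}.$$

For $s\in E\cap I_k$, summation by parts, (i) and (ii) give

$$\begin{aligned}\sum_l\mu_l\sigma_{lk}&\le1+\frac{\eta^2}\rho\sum_{i\ge0}(1-\eta)^i\{F(s)-F(t_{k-2-i})\}\\&\le1+a\eta^2\sum_{i\ge0}(i+3)e^{-\eta i+\eta(i+3)/2}\le C.\end{aligned} \tag{13}$$

The definitions also give $e^{-P}\le\sigma_{lk}\le1+2P$ and

$$\sigma_{l,k+3}\ge(1-\eta)^3(1+\eta\xi_{lk})\,\sigma_{lk}.$$

Taking logarithms and summing over the covering intervals, we find

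$$\sum_k\log(1+\eta\xi_{lk})\le9P+6\eta\beta/\rho\le C\eta/\rho.$$

Since $\log(1+z)\ge\frac12\min\{z,1\}$ for $z\ge0$, it follows that

$$\rho\sum_k\min\{\xi_{lk},1/\eta\}\le C\qquad(l=1,\dots,M). \tag{14}$$

The constants in (13) and (14) do not depend on $c_0$.

Discard every $I_k$ for which $\xi_{lk}>1/\eta$ for some $l$. By (14), the discarded length is at most $CM\eta=Cc_0$. Fix $c_0$ so that this is at most $1/(2a)$.

Put $K=\log(\rho/\epsilon)$ and suppose that $K\ge1$. For each remaining $I_k$, restrict the $\varphi_l$ to $[t_{k-1},t_{k+2}]$ and extend them continuously by constants. For $s\in E\cap I_k$, this leaves $DF(s,r)$ unchanged when $r\le\rho$. Since $s-t_{k-1}\le2\rho$, condition (ii) shows that the modified $F$ satisfies $F(s)-F(s-r)\le3ar$ for all $r>0$.

In view of (13), Lemma 3.1 applies and gives $|E\cap I_k|\le CK^{-2}\rho\sum_l\xi_{lk}$. Summing over the remaining intervals and using (14), we obtain

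$$\frac1{2a}\le\frac{CM}{K^2}.$$

Thus $K\le C\sqrt M$, and this also holds if $K<1$. Therefore $\epsilon\ge c_0e^{-C\sqrt M}/(2MP)$. Increasing $C$ absorbs the factor $c_0/(2M)$. ∎

*Proof of Theorem 3.1.* Delete the constant $\varphi_l$. Scale the others so that $[\varphi_l]=1$ for $l\ge1$, and extend them by constants outside $I$. This does not change $S=S(\Phi,R)$. For $b\in S$ there is then $\mu\ge0$ with $\sum_l\mu_l\le R$ and

$$\sum_l\mu_l\{\varphi_l(y_{j(l)})-\varphi_l(b_{j(l)})\}\ge\varphi_0(w(b))-\varphi_0(w(y))\qquad(y\in Y). \tag{15}$$

To see this, evaluate the saddle point inequality at a solution of (1) for the right-hand side $y$, and use monotonicity. We may assume $[\varphi_0]\le R$, since otherwise $S$ is empty.

After relabelling, $\kappa=\lambda_1^+-\lambda_1^->0$. Put $\Delta=w^+-w^-$. By Assumption 3.1, $\nabla\Delta(\bar b)$ is parallel neither to the first unit vector $e_1$ nor to $\nabla w^-(\bar b)$. Each of the pairs $(\Delta,y_1)$ and $(\Delta,w^-)$ therefore extends to a $C^1$ coordinate system near $\bar b$.

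Take cubes $B_0=\bar b+[-r_0,r_0]^m$ and $B_1=\bar b+[-2r_0,2r_0]^m$ inside $B$ and inside both coordinate neighborhoods. Choose $r_0$ so small that, near $B_1$, all partial derivatives of $w^\pm$ are negative and $|\partial_1w^\pm+\lambda_1^\pm|\le\kappa/8$. For $0<\epsilon\le1$, let

$$\Sigma_\epsilon=\{b\in B_0\mid0<\Delta(b)<\epsilon\}.$$

On this strip $w=w^-$. A change of variables gives $|\Sigma_\epsilon|\ge c_1\epsilon$ for some $c_1>0$, and, for every Borel set $Z\subset\mathbb R$,

$$|\{b\in\Sigma_\epsilon\mid b_1\in Z\}|\le C\epsilon|Z|,\qquad|\{b\in\Sigma_\epsilon\mid w(b)\in Z\}|\le C\epsilon|Z|. \tag{16}$$

The interval $I'=w(B_1)$ lies in the interior of $I$. By convexity, the right derivative $\varphi_0'$ is nondecreasing and lies in $[1,CR]$ on $I'$. Apply the maximal inequality to the measure $d\log\varphi_0'$. For any $A_1>0$, there is a Borel set $Z$ with $|Z|\le C/A_1$ such that

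$$|\log\varphi_0'(t')-\log\varphi_0'(t)|\le A_1(\log R)|t'-t|\qquad(t\in I'\setminus Z,\ t'\in I'). \tag{17}$$

Fix $A_1$ so large that the second set in (16) has measure at most $c_1\epsilon/3$.

Suppose now that

$$|B\setminus S|\le c_1\epsilon/3. \tag{18}$$

Then $\{b\in\Sigma_\epsilon\cap S\mid w(b)\notin Z\}$ contains a compact set of measure at least $c_1\epsilon/4$. By (16), its projection $E$ on the first coordinate has measure at least $c$.

Let $s\in E$. Choose a point $b$ of this compact set with $b_1=s$, and put $t=w(b)$. With $\mu$ as in (15), define

$$F=\frac4{\kappa\,\varphi_0'(t)}\sum_{l:\,j(l)=1}\mu_l\varphi_l.$$

The coefficients of $F$ sum to at most $4R/\kappa$. From $w\le w^\pm$, $w^-(b)=t$ and $w^+(b)<t+\epsilon$, we get

$$w(b-re_1)\le t+(\lambda_1^-+\kappa/4)r\qquad(0<r\le r_0),$$

$$w(b+re_1)\le t-(\lambda_1^+-\kappa/4)r\qquad(8\epsilon/\kappa\le r\le r_0).$$

In these respective ranges, (15) and (17) give

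$$F(s)-F(s-r)\le(4\lambda_1^-/\kappa+1)\,r\,e^{Cr\log R}, \tag{19}$$

$$F(s+r)-F(s)\ge(4\lambda_1^-/\kappa+3)\,r\,e^{-Cr\log R}. \tag{20}$$

Let $P=C_1\log R$ with $C_1$ a large constant. Then condition (i) of Lemma 3.2 holds. Condition (ii), with a suitable constant $a$, follows from (19) for $r\le r_0$, and from $4R/\kappa\le r_0e^{Pr_0}$ for $r>r_0$. Subtracting (19) from (20) gives $DF(s,r)\ge r$ for $8\epsilon/\kappa\le r\le1/P$.

Lemma 3.2 thus shows that (18) implies $\epsilon\ge e^{-C\sqrt M}/\log R$. So (18) fails when $\epsilon$ is half of this number. The theorem follows after increasing $C$. ∎

## 4. Illustrative Example

**EXAMPLE 4.1** For $b\in B=[2,3]^2$, consider the bilinear problem

$$\begin{aligned}\min\quad&f(x)=13-x_3(2x_1+x_2)-(1-x_3)(x_1+2x_2)\\\text{s. t.}\quad&x_1\le b_1,\quad x_2\le b_2,\quad x\in X=[1,4]^2\times[0,1].\end{aligned} \tag{21}$$

Here $\beta=10$, and on $[1,4]^2$,

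$$w(y)=\min\{13-2y_1-y_2,\ 13-y_1-2y_2\}.$$

Corollary 2.1 applies on $B$. Assumption 3.1 holds at $\bar b=(5/2,5/2)^T$ with $\lambda^+=(2,1)^T$ and $\lambda^-=(1,2)^T$. Hence (4) holds for (21).

Let $d=|b_1-b_2|>0$, say $b_1<b_2$. The unique global solution is $x^*=(b_1,b_2,0)^T$, with multiplier $\lambda=(1,2)^T$. The set $X$ is convex, no multiplier vanishes, and $\nabla f(x^*),e_1,e_2$ span $\mathbb R^3$. All hypotheses of Theorem 2.2 of Li and Sun (2001) are therefore satisfied. Moreover,

$$f(x)-f(x^*)\ge\sum_{j=1}^2\{(u_j)_--2(u_j)_+\}, \tag{22}$$

so Assumption 2.1(a) holds with $\Gamma=2$, however small $d$ is.

We check that $p\ge130/d$ suffices in (2). Put $g_0=f$, $b_0=f(x^*)$, $u_0=f(x)-b_0$ and $\lambda_0=1$, so that $\sum_{j=0}^2\lambda_jb_j=13$. With $\mu_j=\lambda_j(b_0/b_j)^{p-1}$,

$$\frac{L_p(x,\mu)-b_0^p}{b_0^{p-1}}=\sum_{j=0}^2\lambda_jb_j(1+u_j/b_j)^p-13. \tag{23}$$

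Suppose that (23) is negative. Each summand is then below $13$, and Bernoulli's inequality gives $u_j<13/p$ for $j=0,1,2$. By (22), $|u_1|,|u_2|\le65/p\le d/2$. The function $w$ is affine on this neighborhood of $b$, so $\sum_{j=0}^2\lambda_ju_j\ge0$. Bernoulli's inequality now makes (23) nonnegative, a contradiction.

The $p$-th power formulation therefore has saddle points of size at most $5\cdot100^p$ outside a set of measure at most $260/p$. Theorem 3.1 gives two conclusions.

First, for each fixed $M$, no repeated formulation of (21) improves on this order $1/\log R$. With a bounded number of multipliers, the formulation of Li and Sun is optimal up to a constant factor.

Second, a repeated formulation that has saddle points of size at most $R\ge3$ at all these right-hand sides must satisfy

$$\sqrt M\ge c\log\frac p{260\log R}.$$

Taking $R=C\beta^q$ shows that the number $(1+\log(p/q))^2$ in Theorem 2.1 has the best possible order.

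## 5. Final Remarks

Two restrictions in the lower bound are necessary. If the transformations may depend on $b$, Assumption 2.1(a) gives a saddle point of bounded size from the added constraints $(g_j(x)-b_j)_+\le0$. Exact penalty functions and augmented Lagrangians are thus outside the scope of Theorem 3.1. If $m=1$ and $w$ is continuous, the single added constraint $-w(g_1(x))\le-w(b_1)$, with multiplier $1$, gives a saddle point for every $b\in Y$. A lower bound for a fixed problem with continuous $w$ therefore needs two constraints.

Convexity of $\varphi_0$ was used only to control its slope, through (17). We have not determined the rate for nonconvex transformations of the objective, nor the best constant in the exponent of (4).

The results concern orders of growth. The constants in Theorem 2.1 are large, and the Lagrangian subproblem remains a global optimization problem. Nor is size a measure of floating-point cost: large powers can often be evaluated stably (see Neussel and Stein, 2026b).

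## References

Alon, N., Lee, T., Shraibman, A. and Vempala, S. (2013), The approximate rank of a matrix and its algorithmic applications, *Proceedings of the 45th ACM Symposium on Theory of Computing*, 675–684.

Fiacco, A.V. (1983), *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*, Academic Press, New York.

Geoffrion, A.M. (1968), Proper efficiency and the theory of vector maximization, *Journal of Mathematical Analysis and Applications* 22: 618–630.

Goh, C.J. and Yang, X.Q. (1998), Convexification of a noninferior frontier, *Journal of Optimization Theory and Applications* 97: 759–768.

Kwapień, S. and Pełczyński, A. (1970), The main triangle projection in matrix spaces and its applications, *Studia Mathematica* 34: 43–68.

Li, D. (1995), Zero duality gap for a class of nonconvex optimization problems, *Journal of Optimization Theory and Applications* 85: 309–324.

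Li, D. and Sun, X.L. (2001), Existence of a saddle point in nonconvex constrained optimization, *Journal of Global Optimization* 21: 39–50.

Neussel, F. and Stein, O. (2026a), On supportedness-promoting image space transformations in multiobjective optimization, *Optimization*, doi:10.1080/02331934.2026.2680422.

Neussel, F. and Stein, O. (2026b), Attainability of properly efficient points via weighted norm scalarization, preprint, Optimization Online.

Newman, D.J. (1964), Rational approximation to $|x|$, *Michigan Mathematical Journal* 11: 11–14.

Rockafellar, R.T. (1974), Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM Journal on Control* 12: 268–285.

Stein, E.M. (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton.

Xu, Z.K. (1997), Local saddle points and convexification for nonconvex optimization problems, *Journal of Optimization Theory and Applications* 94: 739–746.
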